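# Hats Are the Only Obstruction to the Simulated Greedy Algorithm for the Matroid Secretary Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The simulated greedy algorithm for the matroid secretary problem observes a random sample and then accepts, whenever feasible, each element that would change the greedy solution of the sample. Ma, Tang and Wang proved that it is constant competitive on laminar matroids. They noted that it fails on the *hat*, a graph made of triangles sharing one edge, and asked which constraints it can handle.

We answer this question for all minor-closed classes of matroids with linear valuations: the algorithm is constant competitive on such a class if and only if the class excludes some hat. If the largest hat in the class has $h\ge 1$ triangles, the competitive ratio is at least $\sqrt h$ and at most $O(\sqrt h\log 2h)$, independently of the rank.

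For monotone submodular valuations, the same characterization holds for classes that exclude a rank-two uniform matroid, and hence over every fixed finite field. It does not hold in general. We construct matroids on which the algorithm has a bounded ratio for linear valuations and an unbounded ratio for coverage valuations.

## 1 Introduction

In the secretary problem, candidates appear in random order and each must be hired or dismissed on the spot. Babaioff, Immorlica, Kempe and Kleinberg [3] studied the version in which the candidates are the elements of a matroid and any independent set may be hired. In the *linear* problem, the value of a set is the sum of its weights. In the *submodular* problem, it is given by a non-negative monotone submodular function, which can be queried on the elements seen so far. An algorithm is *$C$-competitive* if, for every valuation, its expected value is at least $1/C$ times that of the best independent set.

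A natural algorithm uses the early arrivals as a fixed benchmark. It accepts a later element if the element would enter the greedy solution of this sample and can feasibly be added. Ma, Tang and Wang [18] call this the *simulated greedy* algorithm. They showed that it is constant competitive on laminar matroids, for both kinds of valuations.

The algorithm fails on a simple graph. Take one heavy edge and many light paths of length two joining its ends. Some path is likely to be accepted before the heavy edge arrives, and the heavy edge is then lost. This graph is known as the hat. After describing it, Ma, Tang and Wang asked for a characterization of the constraints on which their framework is constant competitive.

**Our contributions.** We show that, for linear valuations, every failure of the algorithm is accounted for by a large hat minor. Suppose that no minor of the matroid is a hat with more than $h$ triangles. Then the algorithm accepts each element of the optimal basis with probability $\Omega(1/(\sqrt h\log 2h))$ (Theorem 12). A sample of half the elements suffices, so $h$ need not be known. With a larger sample, the remaining elements may arrive in adversarial order.

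The hat itself forces a ratio of $\sqrt h$. We therefore obtain a characterization for all minor-closed classes, and determine the ratio of each class up to a logarithmic factor (Theorem 14). No representability or density assumption is needed.

The main ingredient is a counting theorem that may be useful elsewhere. Weight the elements by any point of the matroid polytope. Then the connected sets of size $s+1$ through a given element have total weight at most $(O(\sqrt h))^s$ (Proposition 7). For laminar matroids, the circuits through an element can be handled along a single chain of constraints. Our theorem replaces that chain in a matroid with no evident decomposition.

For submodular valuations, we prove the same characterization for minor-closed classes that exclude a rank-two uniform matroid (Theorem 17). We also show that this hypothesis cannot simply be dropped: the submodular ratio is unbounded on matroids with no two-triangle hat minor (Theorem 19). Thus the framework succeeds on strictly fewer classes for submodular valuations than for linear ones.

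**Related work.** The algorithm of [18] builds on those of Dimitrov and Plaxton [7] and Korula and Pál [16]. A close variant compares each element with all earlier arrivals. It was analyzed on laminar matroids by Huang, Parsaeian and Zhu [14], and tightly by Bérczi, Livanos, Soto and Verdugo [5]. The result of [18] for transversal matroids runs greedy on the edges of a bipartite graph, and so concerns a different algorithm from the one studied here.

The hat appears as a counterexample in [3]. Bahrani, Beyhaghi, Singla and Weinberg [4] used it to rule out a broad family of greedy algorithms. We know of no earlier converse, showing that the absence of hats is sufficient.

The matroid secretary conjecture was recently proved by Singla [20]. Huang [13] obtained the optimal ratio (see also [1]), and Abdi, Banihashem, Hajiaghayi and Mittal [2] obtained the optimal ratio for monotone submodular valuations. These results use other algorithms and do not determine when the greedy rule works, which is our subject.

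**Structure.** Section 2 fixes notation and recalls the algorithm. Section 3 studies a controlled stochastic process and derives the counting theorem. Sections 4 and 5 treat linear and submodular valuations, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Matroids

We follow Oxley [19]. Let $\mathcal M$ be a matroid on a finite set $E$, with rank function $r$ and closure $\mathrm{cl}$. We write $A+e$ and $A-e$ for adding and removing an element, and $r(A\mid B)=r(A\cup B)-r(B)$.

Two sets $A,B$ are *skew* if $r(A\mid B)=r(A)$. Subsets of skew sets are skew. A set is *connected* if the restriction of $\mathcal M$ to it is connected. The union of two intersecting connected sets is connected, and the rank of a set is the sum of the ranks of its components.

**Definition 1 (Hats).** The matroid $\mathrm{Hat}_h$ is the cycle matroid of $h$ triangles $\{e,a_i,b_i\}$ that share the edge $e$. We call $e$ the *tip* and the pairs $\{a_i,b_i\}$ the *legs*. The *hat number* of $\mathcal M$ is the largest $h$ such that $\mathrm{Hat}_h$ is a minor of $\mathcal M$, or $0$ if there is none.

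If $\{e,a_1,\dots,a_h\}$ is independent and each $\{e,a_i,b_i\}$ is a circuit, then these $2h+1$ elements form a copy of $\mathrm{Hat}_h$. Laminar matroids have hat number at most $1$ [9], paving matroids at most $2$, and cycle matroids of graphs with no $K_{2,t}$ minor less than $t$.

Throughout, $h\ge1$ is an integer upper bound on the hat number of $\mathcal M$, and therefore of all its minors. The symbols $c_0,c_1,\dots$ denote positive absolute constants.

The matroid polytope is
$$P(\mathcal M)=\{x\in\mathbb R_{\ge0}^E:\ x(A)\le r(A)\text{ for all }A\subseteq E\}.$$
A set $A$ is *tight* for $x\in P(\mathcal M)$ if $x(A)=r(A)$. Tight sets are closed under union and intersection. Edmonds [8] proved that, for every $x\in\mathbb R_{\ge 0}^E$,
$$\max\{y(E):y\in P(\mathcal M),\ y\le x\}=\min_{B\subseteq E}\big(r(B)+x(E\setminus B)\big).\tag{1}$$

We also use Harris's inequality [12]. If a random set $R$ contains elements independently, and $g_1,\dots,g_k$ are non-negative non-increasing set functions, then $\mathbb E\prod_i g_i(R)\ge\prod_i\mathbb E\,g_i(R)$.

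### 2.2 Submodular functions

All valuations $f$ are non-negative, monotone and submodular. We write $f_A(a)=f(A+a)-f(A)$, and $\mathrm{OPT}$ for the largest value of an independent set. In proving guarantees we may assume $f(\emptyset)=0$.

The procedure $\mathrm{GREEDY}(H)$ starts from the empty set. As long as possible, it adds the element of $H$ with largest marginal value among those that preserve independence. Ties are broken by a fixed order. Its output has at least half the value of the best independent subset of $H$ [10].

### 2.3 The simulated greedy algorithm

Give each element an independent uniform arrival time in $[0,1]$. The algorithm has one parameter $p$.

> **ONLINE.** Reject the set $H$ of elements that arrive by time $p$, and let $M=\mathrm{GREEDY}(H)$. Put a later element $a$ into $N$ if $\mathrm{GREEDY}(H+a)\ne M$. In that case, add $a$ to the output $\mathrm{ALG}$ if $\mathrm{ALG}+a$ is independent.

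This is equivalent to sampling the first $\mathrm{Binom}(|E|,p)$ elements of a random order. An element of $N$ is rejected exactly when it is spanned by the elements of $N$ that arrived before it. There is also an offline description.

> **SIMULATE.** Start with $M=N=\emptyset$. While some $a\notin M\cup N$ has $M+a$ independent, process such an element with largest $f_M(a)$. Put it into $M$ if $a\in H$, and into $N$ otherwise.

**Lemma 2 ([18, Appendix A]).** *For every sample $H$, the two procedures produce the same $M$ and $N$.*

In SIMULATE, membership in $H$ can be revealed by an independent coin at the moment an element is processed.

## 3 A controlled stochastic process

The goal of this section is to count the connected sets through an element. We first bound the probability that a sparse random set spans that element. The hat number enters only through the following lemma.

**Lemma 3.** *Let $C_1,\dots,C_m$ be non-empty sets of size at most $s$, each of which spans $e$. Suppose that $\{e,a_1,\dots,a_m\}$ has rank $m+1$ for every choice of $a_i\in C_i$. Then $m<60s^2h$.*

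*Proof.* Suppose $m\ge60s^2h$. The sets $C_i$ are disjoint and avoid $e$. Put $b=2h+1$ and $F_I=\{e\}\cup\bigcup_{i\in I}C_i$.

Let $\psi(n)=\mathbb E\,r(C_i\mid F_I)$, where $I$ is a uniform $n$-subset of $[m]$ and $i$ is uniform outside $I$. This function is non-increasing and takes values in $[0,s]$. Hence some $n\in\{0,b,\dots,(4s-1)b\}$ satisfies $\psi(n)-\psi(n+b)\le1/4$.

Choose disjoint random index sets $I,I'$ of sizes $n$ and $b+1$. Call $i\in I'$ *good* if

1. $r(C_i\mid F_I)=r(C_i\mid F_{(I\cup I')-i})$, and
2. $C_i\cap\mathrm{cl}(F_I)=\emptyset$.

The first condition fails with probability at most $1/4$, by Markov's inequality. The flat $\mathrm{cl}(F_I)$ contains $e$ and has rank at most $ns+1$, so it meets at most $ns$ of the sets $C_j$. The second condition therefore fails with probability at most $ns/(m-n)\le1/4$. Fix $I,I'$ with at least $h+1$ good indices.

Let $B+e$ be a basis of $F_I$, with $e\notin B$, and put $\mathcal M'=\mathcal M/B$. For each good $i$, choose $C_i'\subseteq C_i$ such that $C_i'+e$ is a circuit of $\mathcal M'$. By the second condition, $C_i'$ contains two distinct elements $a_i,b_i$. By the first, the restriction of $\mathcal M'/e$ to the union of these sets is the direct sum of the circuits $C_i'$.

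Now contract all the sets $C_i'\setminus\{a_i,b_i\}$ in $\mathcal M'$. The elements $e$ and $a_i$ remain jointly independent, and each $\{e,a_i,b_i\}$ becomes a circuit. This gives a $\mathrm{Hat}_{h+1}$ minor, a contradiction. ∎

**The process.** Fix $0<\varepsilon\le\exp(-20)$ and let
$$\varphi(x)=\varepsilon(\exp(x)-1).$$
Then $\varepsilon x\le\varphi(x)\le2\varepsilon x$ on $[0,1]$, and $\varphi''=\varphi'$.

A *position* is a pair $(J,L)$, where $L$ is a flat and $J\subseteq L$. A *move* is a pair $(Q,x)$, where $Q\subseteq E\setminus L$ is non-empty and $x\in P((\mathcal M/L)|Q)$. Its *outcome* $R$ contains each $a\in Q$ independently with probability $\varphi(x_a)$. The next position is $(J\cup R,\mathrm{cl}(L\cup Q))$. Which moves are legal depends only on $L$.

A controller chooses moves adaptively and tries to make $J$ span an element $e$. The optimal success probability is given by $V_e(J,E)=\mathbf 1[e\in\mathrm{cl}(J)]$ and, for $L\neq E$,
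$$V_e(J,L)=\max_{(Q,x)}\ \mathbb E\,V_e\big(J\cup R,\mathrm{cl}(L\cup Q)\big).$$
The maximum exists by compactness. The value is non-decreasing in $J$, and equals $1$ if $J$ spans $e$. It is non-increasing in $L$, because a move with $x=0$ can enlarge $L$ to any flat containing it.

**Lemma 4.** *Consider any strategy that starts at $(J,L)$ and stops with first coordinate $J^*$. For every set $C$,*
$$\Pr[C\cap\mathrm{cl}(J^*)=\emptyset]\ge\prod_{a\in C}\big(1-V_a(J,L)\big).$$

*Proof.* After a move, each factor is a non-increasing function of the outcome, and its expectation is at least its value before the move. By Harris's inequality, the product is a submartingale. When play stops, the product is at most the indicator of the event on the left. ∎

The next lemma is the reason for making $\varphi$ strictly convex. Under a smallest optimal move, the chance of spanning $e$ is exponentially small in the number of elements needed to span it. This holds however large the move is.

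**Lemma 5.** *Let $L\ne E$ and $e\in L\setminus\mathrm{cl}(J)$. Suppose $V_e(J,L')\le1/2$ for every flat $L'\supsetneq L$. Choose an optimal move $(Q,x)$ with $|Q|$ minimum and, subject to this, $x(Q)$ maximum. Suppose $J\cup Q$ spans $e$, and let $s$ be the least size of a set $C\subseteq Q$ such that $J\cup C$ spans $e$. Then $s\ge2$ and*
$$\Pr[e\in\mathrm{cl}(J\cup R)]\le(\exp(20)\,\varepsilon)^s\,\Pr[R=\emptyset].$$

*Proof.* If $J+a$ spans $e$, then $a\in\mathrm{cl}(J+e)\subseteq L$. Hence $s\ge2$. Put $\rho=r(Q\mid L)$ and $\pi=\Pr[e\in\mathrm{cl}(J\cup R)]$.

*Step 1: the position of $x$ in the polytope.* Every $x_a$ is positive, since otherwise we could remove $a$ from $Q$ without loss.

No non-empty proper subset $Q'\subset Q$ is tight in $\mathcal M/L$. If it were, then $x(A)\le r(A\mid L\cup Q')$ for all $A\subseteq Q\setminus Q'$. We could then play $Q'$ and $Q\setminus Q'$ as two successive moves, and the smaller move $Q'$ would also be optimal.

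Increasing $x$ does not decrease the value of the move, so $x(Q)=\rho$. It follows that, for distinct $a,b\in Q$, the vector $x+\delta(\mathbf 1_a-\mathbf 1_b)$ is feasible for all small $\delta$ of either sign.

Write $q_a=\varphi(x_a)$. Since $\sum_aq_a\le2\varepsilon\rho$,
$$\mathbb E\,\varepsilon^{-|R|}\le\exp(2\rho),\qquad\Pr[R=\emptyset]\ge\exp(-\rho).\tag{2}$$
If $\rho<4s$, these bounds give
$$\frac{\pi}{\Pr[R=\emptyset]}\le\frac{\Pr[|R|\ge s]}{\Pr[R=\emptyset]}\le\exp(3\rho)\,\varepsilon^s\le(\exp(12)\,\varepsilon)^s.$$
We may therefore assume $\rho\ge4s\ge8$.

*Step 2: second-order optimality.* Let $v(T)=V_e(J\cup T,\mathrm{cl}(L\cup Q))$ and $G(q)=\mathbb E\,v(R)$. The function $G$ is multilinear in $q$, and we denote its partial derivatives by subscripts. Optimality in the direction $\mathbf 1_a-\mathbf 1_b$ gives
$$\varphi'(x_a)G_a=\varphi'(x_b)G_b,\qquad\varphi''(x_a)G_a+\varphi''(x_b)G_b\le2\varphi'(x_a)\varphi'(x_b)G_{ab}.$$
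Since $\varphi''=\varphi'$, we obtain $G_a\le\varphi'(x_b)G_{ab}$. Also $G_a\ge 0$ and $q_b/\varphi'(x_b)=1-\exp(-x_b)\ge x_b/2$. Hence
$$\tfrac12x_bG_a\le q_bG_{ab}.$$

Fix $a$, and let $\Delta=v(R+a)-v(R-a)\in[0,1]$. Then $G_a=\mathbb E\Delta$ and $q_bG_{ab}\le\mathbb E[\Delta\,\mathbf 1_{b\in R}]$. Summing over $b\ne a$ gives
$$\mathbb E[\Delta\,|R|]\ge\tfrac12(\rho-1)\,G_a.$$
Now use $\rho\ge8$, the inequality $\max(y,0)\le\varepsilon^{-y}$, and (2):
$$G_a\le\mathbb E\big[\Delta\,(|R|-\rho/4)\big]\le\mathbb E\,\varepsilon^{\rho/4-|R|}\le\exp(2\rho)\,\varepsilon^{\rho/4}.\tag{3}$$

*Step 3: the spanning probability.* Let $\theta\in[0,1]$. By (2), each value of $R-a$ is at most $\exp(\rho)$ times as likely under $\theta q$ as under $q$. Thus $G_a(\theta q)\le\exp(\rho)G_a(q)$.

By hypothesis $v(\emptyset)\le1/2$, while $v(T)=1$ whenever $J\cup T$ spans $e$. Since $v$ is monotone, (3) gives
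$$\frac\pi2\le G(q)-G(0)=\int_0^1\sum_aq_aG_a(\theta q)\,d\theta\le2\varepsilon\rho\exp(3\rho)\,\varepsilon^{\rho/4}.$$
Consequently,
$$\frac{\pi}{\Pr[R=\emptyset]}\le\exp(5\rho)\,\varepsilon^{\rho/4}=(\exp(20)\,\varepsilon)^{\rho/4}\le(\exp(20)\,\varepsilon)^s.\qquad∎$$

We now charge the controller's success to the moves that could have spanned $e$ but had an empty outcome. Too many such moves would produce a large hat.

**Proposition 6.** *There is a constant $c_0$ such that, for $\varepsilon=c_0/\sqrt h$, we have $V_e(J,L)\le1/2$ whenever $e\in L\setminus\mathrm{cl}(J)$.*

*Proof.* We use induction on $r(E)-r(L)$, for all $e$ and $J$ simultaneously. If $L=E$, the value is $0$.

Otherwise, play the moves specified in Lemma 5 until $e$ is spanned or no move remains. The hypothesis of that lemma holds at every step, by induction. Let $(J_i,L_i)$ be the position before move $i$, let $Q_i$ be its set, and let $J^*$ be the final first coordinate.

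If $J_i\cup Q_i$ spans $e$, choose a smallest $C_i\subseteq Q_i$ such that $J_i\cup C_i$ spans $e$. Call $C_i$ a *witness* if the outcome of move $i$ is empty. Let $n_s$ be the number of witnesses of size $s$. Summing Lemma 5 over the moves gives
$$V_e(J,L)\le\sum_{s\ge2}(\exp(20)\,\varepsilon)^s\,\mathbb E\,n_s.\tag{4}$$

Call a witness *intact* if $C_i\cap\mathrm{cl}(L_i\cup J^*)=\emptyset$. Condition on the history through move $i$. The remaining moves also form a legal strategy from the position $(L_i,L_{i+1})$. Each $a\in C_i$ lies in $L_{i+1}\setminus L_i$, so $V_a(L_i,L_{i+1})\le1/2$ by induction. By Lemma 4, a witness of size $s$ is intact with conditional probability at least $2^{-s}$.

Let $J^\circ\subseteq J^*$ be the last first coordinate that does not span $e$. In $\mathcal M/J^\circ$, the element $e$ is not a loop, and every intact witness spans it. An intact witness $C_i$ avoids $\mathrm{cl}(L_i\cup J^\circ)$, which contains $e$ and all earlier witnesses. Hence $e$, together with one element from each intact witness, is always independent in $\mathcal M/J^\circ$.

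By Lemma 3, there are fewer than $60s^2h$ intact witnesses of size $s$. Thus $\mathbb E\,n_s\le2^s\cdot60s^2h$. Since $h\cdot h^{-s/2}\le1$ for $s\ge2$, inequality (4) yields
$$V_e(J,L)\le60\sum_{s\ge2}s^2\big(2\exp(20)\,c_0\big)^s.$$
This is at most $1/2$ for small enough $c_0$. ∎

To pass from probabilities to counts, we adapt the classical percolation argument for counting lattice animals (see Kesten [15]).

**Proposition 7.** *There is a constant $c_1\ge 1$ such that, for every $x\in P(\mathcal M)$, every element $e$ and every $s\ge1$,*
$$\sum_{\substack{A\ni e\text{ connected}\\|A|=s+1}}\ \prod_{a\in A-e}x_a\le(c_1\sqrt h)^s.$$

*Proof.* Take $\varepsilon=c_0/\sqrt h$. Let $R$ contain each $a\ne e$ independently with probability $1-\exp(-\varepsilon x_a)\ge\varepsilon x_a/2$. Fix a set $A$ in the sum and a basis $a_1,\dots,a_u$ of $A$. Since $A$ is connected, $u\le s$.

For $B\subseteq E\setminus A$ we have $r(B\mid A)\ge x(B)-u$. By (1), applied to $\mathcal M/A$, the restriction of $x$ to $E\setminus A$ can be written as $x'+x''$, where $x'\in P(\mathcal M/A)$, $x''\ge0$ and $x''(E\setminus A)\le u$.

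Generate $R\setminus A$ as the union of two independent random sets $R'$ and $R''$, with inclusion probabilities $1-\exp(-\varepsilon x'_a)$ and $1-\exp(-\varepsilon x''_a)$. Then $\Pr[R''=\emptyset]\ge2^{-u}$.

The vector $x'$ vanishes on $\mathrm{cl}(A)\setminus A$, and $1-\exp(-\varepsilon x'_a)\le\varphi(x'_a)$. So $R'$ is empty or is stochastically dominated by the outcome of one move from the position $(\{a_1,\dots,a_{i-1}\},\mathrm{cl}(A))$. Proposition 6 gives
$$\Pr\big[a_i\notin\mathrm{cl}(R'\cup\{a_1,\dots,a_{i-1}\})\big]\ge1/2\qquad(1\le i\le u).$$
By Harris's inequality, all these events hold with probability at least $2^{-u}$. In that case $R'$ is skew to $A$.

If $A-e\subseteq R$ and $R\setminus A$ is skew to $A$, then $A$ is the component of $e$ in $R+e$. This happens with probability at least $(\varepsilon/8)^s\prod_{a\in A-e}x_a$. These events are disjoint for different $A$, so the claim holds with $c_1=8/c_0$. ∎

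**Remark.** Sum Proposition 7 over the circuits through a non-loop $e$. A set that contains each $a\ne e$ independently with probability $x_a/(3c_1\sqrt h)$ then spans $e$ with probability at most $1/2$. So subsampling and accepting whatever fits is a contention resolution scheme in the sense of [6]. It keeps each active element with probability $\Omega(1/\sqrt h)$, in every arrival order and without knowing $x$.

## 4 Linear valuations

Fix an element $e$ of the optimal basis $\mathrm{GREEDY}(E)$. For $H\subseteq E-e$, let
$$U(H)=\{a\in E-e:\ a\text{ is not spanned by the elements of }H\text{ heavier than }a\}.$$
Here "heavier" includes the tie-breaking rule. If the sample is $H$, then $N=(U(H)\setminus H)+e$. The set $U(H)$ shrinks as $H$ grows. We write $H_p$ for a random set that contains each element of $E-e$ independently with probability $p$.

Let $\mathcal A_s$ be the family of connected sets of size $s+1$ that contain $e$ and are unions of two independent sets. It includes every circuit of that size through $e$. Let $K(p)$ be the least $K\ge2$ such that
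$$\sum_{A\in\mathcal A_s}\Pr[A-e\subseteq U(H_p)]\le K^s\qquad\text{for all }s\ge1.$$
Trivially, $K(p)\le\max(2,|E|)$.

**Roadmap.** We need a bound on $K(1/2)$ that does not depend on $|E|$. Proposition 7 does not apply directly, because the elements of $U(H_p)$ are correlated and some parts of that set can be very dense. We show that only dense parts connected to $e$ matter. We then control those parts by a union bound at a lower sampling rate. The resulting recursion loses only a logarithm at each step, so it can be started from the trivial bound.

**Lemma 8.** *Every connected set $B\ni e$ with $|B|\ge2$ is spanned by a subset that belongs to $\mathcal A_t$ for some $t\ge1$.*

*Proof.* The set $B$ contains a circuit through $e$. Choose a largest $A\subseteq B$ in $\bigcup_{t\ge 1}\mathcal A_t$, and suppose it does not span $B$. Since $B$ is connected, $B\setminus\mathrm{cl}(A)$ is not skew to $A$. Let $Y$ be a minimal subset of $B\setminus\mathrm{cl}(A)$ that is not skew to $A$.

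Then $Y$ is independent in $\mathcal M$, is a circuit of $\mathcal M/A$, and has at least two elements. Some circuit inside $A\cup Y$ contains $Y$ and meets $A$, so $A\cup Y$ is connected. Splitting $Y$ into two sets that are independent in $\mathcal M/A$ shows that $A\cup Y$ is a union of two independent sets. This contradicts the choice of $A$. ∎

For a set $U\subseteq E-e$ without loops, define
$$D_s(U)=\max\left\{\frac{|B-e|}{r(B)+s}:\ e\in B\subseteq U+e,\ B\text{ connected}\right\}.$$

**Lemma 9.** *At most $\big(14c_1\sqrt h\,D_s(U)\big)^s$ members of $\mathcal A_s$ lie in $U+e$.*

*Proof.* Let $x$ maximize $\sum_{a\in U}\ln x_a$ over $P(\mathcal M|U)$. This is Fujishige's lexicographically optimal base [11].

Every level set $W_\theta=\{a\in U:x_a\le\theta\}$ is tight. Indeed, each $a$ lies in a tight set. The smallest such set contains no $b$ with $x_b>x_a$, since otherwise moving a little mass from $b$ to $a$ would improve the objective. So $W_\theta$ is a union of tight sets. Each component of $W_\theta$ is then tight as well.

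Put $D=D_s(U)$, and take $A\in\mathcal A_s$ inside $U+e$. List $A-e$ as $a_1,\dots,a_s$ in non-decreasing order of $x$. Fix $i$, put $\theta=x_{a_i}$, and let $W$ be the union of the components of $W_\theta$ that meet $A$.

The set $W$ contains $a_1,\dots,a_i$, so $r(W)\ge i/2$. It is tight, so $r(W)\le\theta|W|$. Finally, $A\cup W$ is connected and $r(A)\le s$, so $|W|\le D(r(W)+2s)$. Together these give
$$\frac1{x_{a_i}}\le D\left(1+\frac{4s}i\right)\le\frac{5Ds}i.$$
Hence $\prod_{a\in A-e}x_a\ge s!/(5Ds)^s\ge(14D)^{-s}$. Proposition 7 completes the proof. ∎

**Lemma 10.** *Let $0<p\le1/2$, and define $p'\in(0,p)$ by $(1-p')^2=1-p$. Put $D_0=(4/p)\ln(7K(p')^2)$. For every $s\ge1$ and $D\ge D_0$,*
$$\Pr[D_s(U(H_p))>D]\le\exp(-pDs/4).$$

*Proof.* Write $U=U(H_p)$. The set $H_p$ is distributed as the union of two independent copies of $H_{p'}$. By the monotonicity of $U(\cdot)$, every $T\subseteq E-e$ satisfies
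$$\Pr[T\subseteq U]\le\Pr[T\subseteq U(H_{p'})]^2.\tag{5}$$

Next, fix a flat $F$ of rank $u$, and reveal $H_p$ from the heaviest element to the lightest. Whether $a\in U$ is determined before the coin of $a$ is revealed. The set $U\cap H_p$ is independent. Once it has $u$ elements in $F$, no further element of $F$ enters $U$.

So $|U\cap F|$ is dominated by a sum of $u$ independent geometric variables with success probability $p$. Each such variable $Y$ has $\mathbb E(1-p)^{-Y/2}=1+(1-p)^{-1/2}<3$. Therefore
$$\Pr[|U\cap F|\ge m]\le3^u\exp(-pm/2).\tag{6}$$

Suppose $D_s(U)>D$. By Lemma 8, there are $t\ge1$ and $A\in\mathcal A_t$ with
$$A-e\subseteq U\qquad\text{and}\qquad|U\cap\mathrm{cl}(A)|\ge D(r(A)+s).$$
For fixed $A$, the Cauchy–Schwarz inequality, (5) and (6) bound the probability of this event by
$$\Pr[A-e\subseteq U(H_{p'})]\cdot\big(\sqrt3\exp(-pD/4)\big)^{r(A)}\cdot\exp(-pDs/4).$$
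Since $D\ge D_0$ and $r(A)\ge t/2$, the middle factor is at most $(2K(p'))^{-t}$. The sum over $A\in\mathcal A_t$ is thus at most $2^{-t}\exp(-pDs/4)$. Summing over $t$ proves the lemma. ∎

**Lemma 11.** $K(1/2)\le c_3\sqrt h\,\ln(2h)$.

*Proof.* By Lemma 10, $D_s(U(H_p))$ is dominated by $D_0+4Y/(ps)$, where $Y$ is exponential with mean $1$. Since $\mathbb E\,Y^s=s!\le s^s$, Minkowski's inequality gives
$$\mathbb E\big[D_s(U(H_p))^s\big]\le(D_0+4/p)^s.$$
Taking expectations in Lemma 9, we get a constant $c_2\ge4$ such that
$$K(p)\le\frac{c_2\sqrt h}{p}\,\ln K(p')\qquad(0<p\le1/2).$$

Let $p_0=1/2$ and $p_{j+1}=p_j'$. Then $p_j\ge2^{-j-1}$. With $\alpha_j=2^{j+1}c_2\sqrt h\ge8$, we have $K(p_j)\le\alpha_j\ln K(p_{j+1})$.

The trivial bound gives $K(p_j)\le\alpha_j^2$ for all large $j$. If this holds for $j+1$, then
$$K(p_j)\le2\alpha_j\ln(2\alpha_j)\le\alpha_j^2.$$
Downward induction yields $K(1/2)\le2\alpha_0\ln(2\alpha_0)$, as required. ∎

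**Theorem 12.** *Let $\mathcal M$ have hat number at most $h$, and put $\varepsilon_h=1/(6c_3\sqrt h\ln(2h))$. For every linear valuation and every $p\in[1/2,1-\varepsilon_h]$, ONLINE accepts each element of the optimal basis with probability at least $\varepsilon_h/2$. In particular, it is $O(\sqrt h\log2h)$-competitive.*

*For $p=1-\varepsilon_h$, this remains true if an adversary who knows the sample orders all the other elements.*

*Proof.* Condition on $e$ arriving in the window $(p,p+\varepsilon_h]$, which has probability $\varepsilon_h$. Then $e\in N$. If $e$ is rejected, there is a circuit $C\ni e$ such that all of $C-e$ arrives in the window and lies in $U(H)$.

For a fixed circuit of size $s+1$, this has probability
$$\begin{aligned}\varepsilon_h^s\Pr[C-e\subseteq U(H_p\setminus C)]&\le\varepsilon_h^s\Pr[C-e\subseteq U(H_{1/2}\setminus C)]\\&\le(2\varepsilon_h)^s\Pr[C-e\subseteq U(H_{1/2})].\end{aligned}$$
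The first inequality is monotonicity. The second holds because $H_{1/2}$ misses $C-e$ with probability $2^{-s}$, independently of its other elements.

By Lemma 11, the sum over all circuits through $e$ is at most $\sum_{s\ge1}3^{-s}=1/2$. The argument does not use the order inside the window. For $p=1-\varepsilon_h$, the window contains every element outside the sample. ∎

### 4.1 The characterization

The lower bound is a quantitative form of the example in [3, 18].

**Proposition 13.** *For every $p$, the competitive ratio of ONLINE on $\mathrm{Hat}_h$ with linear valuations is at least $\sqrt h$.*

*Proof.* Give the tip weight $1$, and the other elements arbitrarily small positive weights. Each leg is a cocircuit. So if both of its elements arrive after time $p$, neither is spanned by the sample, and both belong to $N$.

A tip arriving at time $p+t$ is therefore accepted with probability at most $(1-t^2)^h$. Its total acceptance probability is at most
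$$\int_0^\infty\exp(-ht^2)\,dt=\sqrt{\frac{\pi}{4h}}<\frac1{\sqrt h}.\qquad∎$$

Say that the algorithm is *$C$-competitive on a class* if, for each matroid in the class, some $p$ achieves ratio $C$. Theorem 12 and Proposition 13 give our main result.

**Theorem 14.** *For linear valuations, the simulated greedy algorithm is constant competitive on a minor-closed class of matroids if and only if the class excludes some hat. If the largest hat in the class is $\mathrm{Hat}_h$ with $h\ge1$, the ratio is at least $\sqrt h$, and $p=1/2$ achieves $O(\sqrt h\log2h)$.*

## 5 Submodular valuations

Inequality (5) relies on the fact that a larger sample lets fewer elements pass the greedy test. This is false for submodular valuations, where the sample affects the greedy order. We first recover the characterization under one additional hypothesis, and then show that it fails in general.

### 5.1 Matroids without long lines

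A flat is *Hamiltonian* if it is the closure of a circuit. The next lemma adapts two ideas from the laminar analysis of [18]: charging losses to decreasing greedy weights, and comparing $f(M)$ with $f(M\cup N)$. Loops are never processed, so we discard them.

**Lemma 15.** *Let $\Lambda\ge1$. Suppose that, for all $u\ge1$, each element lies in at most $\Lambda^u$ Hamiltonian flats of rank $u$. Then ONLINE with $p=1-1/(600\Lambda)$ is $2400\Lambda$-competitive for submodular valuations, in any order after the sample.*

*Proof.* Put $\varepsilon=1-p$ and run SIMULATE. When $a$ is processed, let $w(a)$ be its marginal value with respect to the current $M$. These weights are non-increasing along the run, and each is determined before the coin of its element is revealed.

Let $W=\mathbb E\,w(M\cup N)$. Then $\mathbb E\,w(N)=\varepsilon W$ and $\mathbb E f(M)=\mathbb E\,w(M)=pW$. By submodularity, the sampled part of an optimal set has expected value at least $p\cdot\mathrm{OPT}$. The greedy guarantee therefore gives $W\ge\mathrm{OPT}/2$.

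Let $S$ consist of the elements of $N$ that lie in no circuit contained in $N$. Then $S\subseteq\mathrm{ALG}$ in every order. Each element of $N\setminus S$ lies in a Hamiltonian flat $F$ with $|N\cap F|>r(F)$.

Fix a Hamiltonian flat $F$ of rank $u$. Let $w_F$ be the weight of its first processed element, or $0$ if there is none. Condition on the history just before that element's coin. Then $|N\cap F|$ is dominated by the number $Y$ of failures before the $u$-th success, in independent trials with success probability $p$. We have
$$\mathbb E[Y\mathbf 1_{Y>u}]\le\sum_{y>u}y\binom{y+u-1}{y}\varepsilon^y\le\sum_{y>u}(8\varepsilon)^y\le2(8\varepsilon)^{u+1}.$$
Every element of $N\cap F$ has weight at most $w_F$. The sum of $w_F$ over the Hamiltonian flats of rank $u$ is at most $\Lambda^uw(M\cup N)$. Hence
$$\mathbb E\,w(N\setminus S)\le16\varepsilon W\sum_{u\ge1}(8\varepsilon\Lambda)^u\le\varepsilon W/4.\tag{7}$$

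It remains to compare $w$ with $f$. Let $B_a$ be the set of all elements processed before $a$, and let $d(a)=w(a)-f_{B_a}(a)\ge0$. By telescoping and monotonicity,
$$d(M\cup N)=w(M\cup N)-f(M\cup N)\le w(N).$$
Each $d(a)$ is determined before the coin of $a$, so $\mathbb E\,d(N)=\varepsilon\,\mathbb E\,d(M\cup N)\le\varepsilon^2W$.

Submodularity gives $f(S)\ge\sum_{a\in S}f_{B_a}(a)\ge w(S)-d(N)$. With (7), we conclude that
$$\mathbb E f(\mathrm{ALG})\ge(3/4-\varepsilon)\,\varepsilon W\ge\varepsilon\cdot\mathrm{OPT}/4.\qquad∎$$

Write $U_{2,n}$ for the uniform matroid of rank two on $n$ elements. We use Kung's bound [17]: for an integer $q\ge2$, a simple matroid of rank $k$ with no $U_{2,q+2}$ minor has at most $(q^k-1)/(q-1)$ elements.

**Lemma 16.** *If $\mathcal M$ has hat number at most $h$ and no $U_{2,q+2}$ minor, then Lemma 15 applies with $\Lambda=c_1^2hq^{2h}$.*

*Proof.* Each element lies in only one flat of rank one. For larger ranks we may pass to the simplification, so assume that $\mathcal M$ is simple.

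Consider the lines through an element $e$ that have at least three points. They correspond to a set of points of $\mathcal M/e$. This set has rank at most $h$, since $h+1$ independent such points would give $\mathrm{Hat}_{h+1}$. By Kung's bound, there are at most $(q^h-1)/(q-1)$ such lines. Each has at most $q$ points besides $e$.

Contracting $e$ and simplifying therefore removes at most $q^h$ elements. The same holds in every simple minor, so induction gives $|A|\le q^hr(A)$ for all $A\subseteq E$. Thus the constant vector $q^{-h}$ lies in $P(\mathcal M)$. By Proposition 7, at most $\kappa^s$ connected sets of size $s+1$ contain $e$, where $\kappa=c_1q^h\sqrt h\ge2$.

A Hamiltonian flat $\mathrm{cl}(C)\ni e$ of rank $u\ge2$ is spanned by the connected set $C+e$, which has size $u+1$ or $u+2$. There are at most $\kappa^u+\kappa^{u+1}\le\kappa^{2u}$ such flats. ∎

Combining these two lemmas with Proposition 13, we obtain the following.

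**Theorem 17.** *Let $\mathcal C$ be a minor-closed class that excludes some $U_{2,n}$, for example a class representable over a fixed finite field. For monotone submodular valuations, the simulated greedy algorithm is constant competitive on $\mathcal C$ if and only if $\mathcal C$ excludes some hat.*

### 5.2 A separation from the linear case

We build a matroid with many flats through $e$, any two of which overlap enough to prevent a hat. The valuation steers the algorithm to a flat that the sample has largely missed.

Fix $\gamma\in(0,1/4)$ and an integer $k$ with $(1-\gamma)^k\le\gamma/8$. For large $n$, put
$$m=\lfloor\gamma^kn/2\rfloor,\qquad t=\lceil2\sqrt n\rceil,\qquad\psi(j)=\sum_{i=0}^{j-1}\max(t-i,0).$$

The ground set consists of an element $e$, the elements $1,\dots,n$, and a set $Z_T$ of $m$ new elements for each $m$-subset $T\subseteq[n]$. Each element has a *footprint*:
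$$\sigma(e)=\{0\},\qquad\sigma(i)=\{i\},\qquad\sigma(z)=T\cup\{0\}\quad(z\in Z_T).$$
For a set $A$, let $\sigma(A)$ be the union of its footprints, and let $\mathcal T(A)=\{T:A\cap Z_T\ne\emptyset\}$. The function
$$b(A)=|\sigma(A)|+\psi(|\mathcal T(A)|)$$
is integral, monotone and submodular, and so is $\min(b,2n)$.

Declare $I$ independent if $|A|\le\min(b(A),2n)$ for all $A\subseteq I$. This defines a matroid $\mathcal M_0$ [8], in which $r(A)\le b(A)$ for every $A$.

**Lemma 18.** *The matroid $\mathcal M_0$ has no $\mathrm{Hat}_2$ minor.*

*Proof.* Suppose it has one, and contract the tip as well. We obtain a set $B$ and disjoint pairs $\{a_1,a_1'\}$ and $\{a_2,a_2'\}$ outside $B$, such that $B+a_1+a_2$ is independent and both pairs are circuits of $\mathcal M_0/B$. Let $C_j\subseteq B+a_j+a_j'$ be a circuit of $\mathcal M_0$ containing the $j$-th pair.

We have $|C_j|\le|B|+2\le2n$. Since $C_j$ is minimally dependent, it follows that
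$$b(C_j-y)=b(C_j)=|C_j|-1\qquad\text{for all }y\in C_j.\tag{8}$$
The sets $C_1\cap C_2$ and $(C_1\cup C_2)\setminus\{a_1',a_2'\}$ are independent. Hence
$$b(C_1\cap C_2)+b(C_1\cup C_2)\ge|C_1|+|C_2|-2=b(C_1)+b(C_2).$$
Write $\mathcal T_j=\mathcal T(C_j)$. Since $|\sigma(\cdot)|$ is submodular and $\psi$ is non-decreasing, we get
$$\psi(|\mathcal T_1\cap\mathcal T_2|)+\psi(|\mathcal T_1\cup\mathcal T_2|)\ge\psi(|\mathcal T_1|)+\psi(|\mathcal T_2|).$$

Now $\psi(t)\ge2n>b(C_j)$, so $|\mathcal T_j|<t$. The increments of $\psi$ strictly decrease until they reach zero at $t$. The last inequality therefore forces $\mathcal T_1$ and $\mathcal T_2$ to be nested, say $\mathcal T_1\subseteq\mathcal T_2$.

By (8), the footprint of each element of $C_1\cap([n]+e)$ is covered by other elements of $C_1$. Those elements must lie in the sets $Z_T$. Hence $\sigma(C_1)\subseteq\sigma(C_2)$, and
$$r(C_1\cup C_2)\le b(C_1\cup C_2)=b(C_2)=r(C_2).$$
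So $a_1\in\mathrm{cl}(C_2)\subseteq\mathrm{cl}(B+a_2)$, a contradiction. ∎

**Theorem 19.** *For every $C$, there are a matroid of hat number at most $1$ and a weighted coverage valuation on which ONLINE has ratio greater than $C$. This holds for every $p$, with uniformly random arrivals.*

*Proof.* In $\mathcal M_0$, replace each $i\in[n]$ by a class of $k$ parallel elements. Since $\mathrm{Hat}_2$ is simple, it is still not a minor.

Let $I(A)\subseteq[n]$ be the set of classes that meet $A$. Choose distinct numbers $\eta_T\in(0,1)$. For $z\in Z_T$, define
$$g_z(A)=\begin{cases}m+\eta_T&\text{if }z\in A,\\|T\cap I(A)|&\text{otherwise.}\end{cases}$$
This is a coverage function. It has one unit item for each $i\in T$, covered by $z$ and by the elements of class $i$, and one item of weight $\eta_T$, covered only by $z$. Let
$$f(A)=\beta\,\mathbf 1[e\in A]+(m+1)\,|I(A)|+\sum_zg_z(A),$$
where $\beta$ is as large as we wish. Since $\gamma$ is arbitrary, it suffices to show that $e$ is accepted with probability at most $\gamma+o(1)$ as $n\to\infty$, uniformly in $p$.

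This is immediate if $p>1-\gamma$. Assume $p\le1-\gamma$, and condition on $e$ arriving after time $p+\gamma$. We show that $e$ is then rejected with probability $1-o(1)$.

Call a class *missed* if it is disjoint from $H$. Classes are missed independently, each with probability at least $\gamma^k$. So at least $m$ classes are missed, with probability $1-o(1)$.

SIMULATE first puts $e$ into $N$. It then processes elements of the parallel classes until every class either meets $M$ or lies in $N$. The classes that lie in $N$ are exactly the missed ones. At this point, the marginal value of $z\in Z_T$ is $\eta_T$ plus the number of missed classes in $T$.

Let $T^*$ maximize $\eta_T$ among the sets $T$ that consist of missed classes. The elements of $Z_{T^*}$ now have the largest marginal values, and adding one of them to $M$ does not change the values of the others. The set $([n]\setminus T^*)\cup Z_{T^*}$ is independent in $\mathcal M_0$. So all of $Z_{T^*}$ is processed next, and $Z_{T^*}\setminus H\subseteq N$.

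Condition on which classes are missed; this determines $T^*$. Consider the window $(p,p+\gamma]$. Each class of $T^*$ avoids the window with probability at most $(1-\gamma)^k\le\gamma/8$. Each element of $Z_{T^*}$ arrives in the window with probability $\gamma$. All these events are independent.

With probability $1-o(1)$, the window therefore meets at least $(1-\gamma/4)m$ classes of $T^*$ and contains at least $\gamma m/2$ elements of $Z_{T^*}$. For large $n$, this gives at least $m+t+1$ distinct elements of $T^*\cup Z_{T^*}$, each represented in $N$ before $e$ arrives.

The restriction of $\mathcal M_0$ to $T^*\cup Z_{T^*}\cup\{e\}$ is uniform of rank $m+t+1$. These elements thus span $e$, and $e$ is rejected. ∎

By Theorem 12, the algorithm has an absolute constant ratio on these same matroids for all linear valuations.

## 6 Conclusion

For linear valuations, the hat number determines the performance of the simulated greedy algorithm on every minor-closed class, up to a logarithmic factor. We have not removed that factor, which comes from the union bound in Lemma 10. We expect the correct ratio to be $\Theta(\sqrt h)$.

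For submodular valuations, our characterization covers the classes that exclude a long line. Theorem 19 shows that there are other obstructions in general, and a full list remains open. It would also be interesting to find the analogue of the hat for intersections of matroids and for more general independence systems.
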